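**THE ACCURACY OF DUAL ESTIMATES FOR POLYNOMIALS OF ONE VARIABLE AS A FUNCTION OF THE NUMBER OF REDUNDANT CONSTRAINTS**

Claude

*Autonomous unpublished manuscript*

Let $P(t)$ be a real polynomial of degree at most $2n$, $n\ge3$. The substitution $x_k=t^k$, $k=0,\dots,n$, turns it into a quadratic form in variables that satisfy

$$x_ix_j-x_kx_l=0,\qquad i+j=k+l. \tag{1}$$

The left sides of (1) span the space $I$ of all quadratic forms vanishing on the curve $(1,t,\dots,t^n)$, and $\dim I=n(n-1)/2$. Shor [1] proved that the Lagrangian dual estimate equals the global minimum of a monic $P$ of degree $2n$ when all the constraints (1) are used. He observed that $n-1$ of them already give an equivalent quadratic problem, and that the rest serve only to sharpen the estimate (see also [2]). We ask what accuracy can be guaranteed with a given number $m$ of constraints, chosen in the best way before the polynomial is known.

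To have a scale for the error, we minimize $T=P(t)/(1+t^2)^n$; Remark 1 returns to the normalization of [1]. With $t=\tan(\theta/2)$, the function $T$ is an arbitrary element of the space $\mathcal T_n$ of real trigonometric polynomials of degree at most $n$. The variables become $x_k(\theta)=\sin^k(\theta/2)\cos^{n-k}(\theta/2)$, and they still satisfy (1).

A *system with $m$ constraints* consists of forms $R_1,\dots,R_m\in I$ and a linear rule assigning to each $T\in\mathcal T_n$ a quadratic form $K_T$ with $K_T(x(\theta))=T(\theta)$. The problem of minimizing $K_T(x)$ under the conditions $K_1(x)=1$, $R_1(x)=\dots=R_m(x)=0$ has the dual estimate

$$\psi^*(T)=\sup\Big\{\gamma:\ K_T-\gamma K_1+\sum_{i=1}^m\lambda_iR_i\ \text{ is non-negative definite for some }\lambda\Big\}.$$

The *error* of the system is

$$\sup_{T\ne\mathrm{const}}\ \frac{\min T-\psi^*(T)}{\max T-\min T}.$$

Let $\Delta(n,m)$ be the infimum of the errors of all systems with $m$ constraints.

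We shall prove that this error changes in integer steps. As $n\to\infty$,

$$\Delta(n,m)\to\begin{cases}1,& n^{4/3}\ll m\ll n^{2},\\ 2,& n^{8/7}\ll m\ll n^{4/3},\\ 3,& n^{16/15}\ll m\ll n^{8/7},\end{cases}$$

and so on, where $a\ll b$ means $a/b\to0$. Thus, with any $o(n^2)$ constraints, the worst duality gap is asymptotically at least the whole oscillation of the target function. On the other hand, $n-1$ well-chosen constraints give an error asymptotic to $\log_2\ln n$, and this is the best possible. The full statement is Theorem 4.

The complete system (1) amounts to the semidefinite description of sums of squares [3]. For $m=0$ the estimate is a generalized eigenvalue, as in the spectral relaxations of [4]. The hierarchies in [4, 5] gain accuracy by enlarging the matrices, while [6] economizes by replacing the cone of non-negative definite matrices with a simpler one. Here the order of the matrices and the cone are fixed, and only the number of multipliers varies. We know of no earlier bounds for this dependence. We use several classical devices from [7]: the Fejér–Riesz theorem, the kernels of Fejér and de la Vallée Poussin, and the square-root argument behind Kolmogorov's inequality for conjugate functions.

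Throughout, $z=e^{i\theta}$ on the unit circle, and $\|\cdot\|$ is the maximum modulus there. Constants in $O(\cdot)$ are absolute.

We first restate the problem. For a real symmetric matrix $G$ of order $n+1$ put $\mu(G)=(Gx(\theta),x(\theta))\in\mathcal T_n$. For a linear space $W$ of such matrices, let $W_+$ be the set of its non-negative definite elements, and let $\Sigma(W)=\mu(W_+)$. The functions $x_k(\theta)$ are linearly independent, so on $W_+$ the mean value of $\mu(G)$ is at least a positive multiple of $\operatorname{tr}G$. Hence the cone $\Sigma(W)$ is closed. Let $C(W)$ be the least $C$ such that

$$C+T\in\Sigma(W)\quad\text{for all }T\in\mathcal T_n\text{ with }\|T\|\le1,$$

and put $C(W)=\infty$ if there is no such $C$.

**THEOREM 1.** $\ 2\Delta(n,m)+1=\inf\{C(W):\dim W\le 2n+1+m\}$.

**Proof.** Given a system, let $W$ be spanned by the matrices of all $K_T$ and $R_i$. Then $\dim W\le2n+1+m$ and $\psi^*(T)=\sup\{\gamma:T-\gamma\in\Sigma(W)\}$. Every $W$ of dimension at most $2n+1+m$ with $\mu(W)=\mathcal T_n$ arises in this way: take a linear right inverse of $\mu|_W$ and a spanning set of its kernel. If $\mu(W)\ne\mathcal T_n$, then $C(W)=\infty$.

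The error $e$ of the system is the supremum of $(-1-\psi^*(T))/2$ over polynomials with range exactly $[-1,1]$. Therefore $2e+1\le C(W)$. Conversely, let $e<\infty$. Adding $T-\psi^*(T)$ and $-T-\psi^*(-T)$ shows that $1\in\Sigma(W)$. So $2e+1+T\in\Sigma(W)$ for all $T$ with range $[-1,1]$, and also for $T=\pm1$. Convex combinations of these give all $T$ with $\|T\|\le1$. The theorem is proved.

Two examples describe the exact case.

I. Let $W$ consist of all symmetric matrices. The polynomials

$$v_k(z)=\Big(\frac{z-1}{2i}\Big)^k\Big(\frac{z+1}2\Big)^{n-k},\qquad k=0,\dots,n,$$

form a basis of the complex polynomials of degree at most $n$, and $v(e^{i\theta})=e^{in\theta/2}x(\theta)$. For $q=\sum c_kv_k$ put $[q]=\operatorname{Re}(cc^*)$. This matrix is non-negative definite and $\mu([q])=|q|^2$. By the Fejér–Riesz theorem, every non-negative element of $\mathcal T_\ell$ equals $|q|^2$ for some $q$ of degree at most $\ell$. Hence $C(W)=1$ and the error is zero. For later use, note that when $q$ runs over a complex space of dimension $a$, the matrices $[q]$ span a real space of dimension at most $a^2$.

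II. Suppose that $C(W)=1$, so that $\Sigma(W)$ contains all non-negative elements of $\mathcal T_n$. Let $p(t)=\sum c_kt^k$ have $n$ distinct real zeros. In any representation of $p^2$ as a sum of squares, each square is proportional to $p^2$. Thus $cc^T\in W$. Such vectors $c$ fill an open set, so $W$ contains all symmetric matrices. Exactness for all polynomials therefore requires all $n(n-1)/2$ independent constraints.

Example II gives no estimate of the size of the error. The next theorem does.

**THEOREM 2 (lower bound).** Let $r\ge1$ be an integer, $0<\varepsilon\le1/2$, $d\ge n$, and

$$d^{\,1-2^{-r}}\le\varepsilon^{9r}n. \tag{2}$$

If $\dim W\le d$, then $C(W)\ge2r+1-O(r^2\varepsilon)$.

**Proof.** To a matrix $G\in W_+$ we attach the vector polynomial $f=f_G=G^{1/2}v$. On the unit circle

$$|f|^2=\mu(G),\qquad z^{-n}f=\bar f,\qquad \sum_jf_j^2=z^n\mu(G). \tag{3}$$

By the maximum principle, $|f|^2\le\|\mu(G)\|$ in the closed unit disc.

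We shall place a random tree in the disc. Because $W$ has small dimension, all the functions $f_G$ will satisfy an approximate mean value property on this one tree. We then choose $T$ so that $\sum f_j^2$ must change sign from each level to the next. Together these facts force $|f|$ to grow. Two lemmas are needed.

**LEMMA 1.** Let $\nu_1,\dots,\nu_N$ be probability measures on the closed disc. Let $c_{ij}$, $i\le N$, $j\le M$, be independent points, with $c_{ij}$ distributed according to $\nu_i$. Put

$$\delta^2=\sup_{G\in W_+,\ \|\mu(G)\|\le1}\ \frac1N\sum_{i=1}^N\Big|\frac1M\sum_{j=1}^Mf_G(c_{ij})-\int f_G\,d\nu_i\Big|^2 .$$

Then $\mathbf E\,\delta^2\le 4/M+6\sqrt{d/(NM^2)}$.

**Proof.** Let $w_{ij}=v(c_{ij})-\int v\,d\nu_i$. For $G\in W$ put

$$b_{ijl}(G)=\operatorname{Re}(w_{ij}^*Gw_{il}),\qquad U(G)=\frac2{NM^2}\sum_i\sum_{j<l}b_{ijl}(G).$$

For the matrices admitted in the supremum we have $|b_{ijl}(G)|\le4$, and the expression under the supremum is at most $4/M+U(G)$. The vectors $w_{ij}$ are independent and centered, so the terms of $U(G)$ are centered and pairwise uncorrelated. For admitted matrices this gives $\mathbf E\,U(G)^2\le32/(NM^2)$.

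The random functional $U$ is linear on $W$. Choose a basis of $W$ that diagonalizes the quadratic form $\mathbf E\,U(G)^2$ with diagonal entries 1 and 0. Let $G_1,\dots,G_a$, $a\le d$, be the basis elements with entry 1. On the others $U$ vanishes almost surely. By the Cauchy inequality, almost surely

$$|U(G)|\le\big(\mathbf E\,U(G)^2\big)^{1/2}\Big(\sum_{k\le a}U(G_k)^2\Big)^{1/2}\quad\text{for all }G\in W.$$

The last factor has expectation at most $\sqrt d$. The lemma is proved.

We now define the tree. Put

$$D=d\varepsilon^{-4},\quad M_s=\lceil D^{2^{-s}}\rceil,\quad N_s=M_1\cdots M_s,\quad y_s=\varepsilon^{3s}/N_s,\quad \rho_s=1-y_s,$$

with $N_0=1$ and $\rho_0=0$. By (2), $D^{1-2^{-r}}\le\varepsilon^{9r-4}n$. Hence $N_r\le2^rD^{1-2^{-r}}\le\varepsilon^{8r-4}n$, and $D^{2^{-r}}\ge\varepsilon^{-9r}$ because $d\ge n$. Consequently, for $1\le s\le r$,

$$M_s\ge\varepsilon^{-2},\qquad N_{s-1}M_s^2\ge D,\qquad ny_r\ge1/\varepsilon. \tag{4}$$

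The root, of level 0, is the point 0. Each node $p$ of level $s-1$ receives $M_s$ children, all chosen independently given the preceding levels.

* For $s<r$, a child is distributed according to the harmonic measure of the circle $|z|=\rho_s$ seen from $p$.
* For $s=r$, a child is an $n$th root of unity $\zeta$, taken with probability proportional to the Poisson kernel $(1-|p|^2)/|\zeta-p|^2$.

Nodes that fall on the same point are counted separately. By (4), every node $p$ of level less than $r$ satisfies $|p|^n\le e^{-1/\varepsilon}\le\varepsilon$.

Fix $f=f_G$, and let $c$ be a child of $p$ of level $s$. Then

$$\mathbf E\,[f(c)\mid p]=\begin{cases}f(p),&s<r,\\ 2\operatorname{Re}f(p)+O(\varepsilon|f(p)|),&s=r.\end{cases} \tag{5}$$

The first line holds for every function harmonic in the disc. For the second, recall that the average of a smooth function over the $n$th roots of unity is the sum of its Fourier coefficients with indices divisible by $n$. For $j\ge0$, the Poisson integral of $z^{nj}f$ at $p$ is $p^{nj}f(p)$. By (3), the Poisson integral of $z^{-n(j+1)}f$ is the complex conjugate of this. So the expectation equals

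$$2\operatorname{Re}\frac{f(p)}{1-p^n}\Big/\operatorname{Re}\frac{1+p^n}{1-p^n},$$

and (5) follows.

For a node $c$ put $c'=c$ if its level is less than $r$, and $c'=\rho_rc$ if its level is $r$. Let $\sigma_s=(-1)^{r-1-s}$, so that $\sigma_{r-1}=1$ and $\sigma_r=-1$.

**LEMMA 2.** There is a function $g$, depending on the tree and analytic in the closed disc, such that $|g|\le1$ and $\mathbf E\,|g(c')-\sigma_s|=O(\varepsilon)$ for every node $c$ of level $s$, $0\le s\le r$.

**Proof.** For $1\le s\le r$ put

$$H_s(z)=\frac{y_s}{\varepsilon}\sum_{c\text{ of level }s}\frac{1+\overline{c'}z}{1-\overline{c'}z}.$$

Every term has positive real part in the closed disc. Keeping only the term of $c$, we get $\operatorname{Re}H_s(c')\ge1/(2\varepsilon)$ for $c$ of level $s$. Define

$$Z_0=0,\qquad Z_s=\frac1{Z_{s-1}+H_s},\qquad g_s=\sigma_s\frac{1-Z_s}{1+Z_s},\qquad g=g_r.$$

Then $\operatorname{Re}Z_s\ge0$, $|g_s|\le1$ and $g_0=\sigma_0$. Also

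$$g_s=\sigma_s\Big(1-\frac2{1+Z_{s-1}+H_s}\Big),\qquad g_{s-1}=\sigma_s\Big(1-\frac2{1+Z_{s-1}}\Big).$$

These formulas give $|g_s(c')-\sigma_s|\le4\varepsilon$ at level $s$, which settles the case $s=r$. They also give

$$|g_s-g_{s-1}|\le2\min(1,|H_s|)\le2|H_s|^{1/2}.$$

It remains to show that $\sum_{l>s}\mathbf E\,|H_l(p)|^{1/2}=O(\varepsilon)$ for a node $p$ of level $s<r$.

Let $p_0,\dots,p_s=p$ be the path from the root. Write $H_l=\sum_{j=0}^sH_{lj}$, where $H_{lj}$ collects the nodes whose last ancestor on this path is $p_j$. There are at most $N_l/N_j$ of them, and $|1-\overline{c'}p_j|\ge y_j$. Thus, for every realization of the tree,

$$|H_{lj}(p_j)|\le\frac{y_l}\varepsilon\cdot\frac{N_l}{N_j}\cdot\frac2{y_j}=2\varepsilon^{3(l-j)-1}\le2\varepsilon^{2(l-j)}.$$

Given $p_j$, the function $H_{lj}$ is independent of $p_{j+1},\dots,p_s$. The function $u=\operatorname{Re}\sqrt{H_{lj}}$ is harmonic, so the expectation of $u(p)$ given $p_j$ and $H_{lj}$ equals $u(p_j)$. Since $\operatorname{Re}H_{lj}>0$, we have $u\le|H_{lj}|^{1/2}\le\sqrt2\,u$. Therefore $\mathbf E\,|H_{lj}(p)|^{1/2}\le2\varepsilon^{l-j}$. The sum over $j\le s<l$ is at most $2\sum_{a\ge1}a\varepsilon^a=O(\varepsilon)$. The lemma is proved.

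To finish the proof of Theorem 2, we replace $g=\sum a_jz^j$ by the polynomial

$$\tilde g(z)=\sum_{j<n}(1-j/n)\,a_j(\rho_rz)^j.$$

This is a Fejér mean, so $\|\tilde g\|\le1$. We have $\sum_j\min(j,n)w^j=w(1-w^n)/(1-w)^2$, and the mean modulus of this function on $|w|=\rho$ is at most $2/(1-\rho^2)$. Convolving it with $g$ and using (4), we obtain

$$|\tilde g(z)-g(\rho_rz)|\le\frac2{n(1-\rho_r^2)}\le2\varepsilon,\qquad|z|\le1.$$

For $p$ of level $s<r$, Cauchy's bound on $g'$ gives $|g(\rho_rp)-g(p)|\le y_r/y_s\le\varepsilon$. Let $\kappa_s$ be the average of $|\tilde g(c)-\sigma_s|$ over the nodes of level $s$. By Lemma 2, $\mathbf E\,\kappa_s=O(\varepsilon)$ for $0\le s\le r$.

Let $\delta_s$ be the quantity of Lemma 1 for the passage from level $s-1$ to level $s$. Applying that lemma conditionally on the preceding levels and using (4), we get $\mathbf E\,\delta_s^2\le10\varepsilon^2$. We may therefore fix a tree for which

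$$\sum_{s=0}^r\kappa_s+\sum_{s=1}^r\delta_s=O(r\varepsilon). \tag{6}$$

Put $T=\operatorname{Re}(z^{-n}\tilde g)$. Then $T\in\mathcal T_n$ and $\|T\|\le1$. We may assume that $C=C(W)\le2r+1$. Take $G\in W_+$ with $\mu(G)=C+T$, and let $f=f_G$, so that $|f|^2\le2r+2$. By (3) we have the polynomial identity

$$\sum_jf_j(z)^2=\tfrac12\tilde g(z)+Cz^n+\tfrac12z^{2n}\,\overline{\tilde g(1/\bar z)}.$$

The last term is divisible by $z^n$ and bounded by $1/2$ on the circle. Hence the last two terms are $O(r\varepsilon)$ at every node of level less than $r$.

Let $A_s$ and $B_s$ be the averages of $|\operatorname{Re}f|^2$ and $|\operatorname{Im}f|^2$ over level $s$. Taking real parts in the identity gives

$$A_s-B_s=\sigma_s/2+O(\kappa_s+r\varepsilon),\qquad0\le s<r. \tag{7}$$

For $1\le s<r$, the mean of $f$ over the children of $p$ differs from $f(p)$ by at most $\delta_s\sqrt{2r+2}$ in root mean square over the nodes $p$ of level $s-1$. This follows from (5) and the definition of $\delta_s$, which covers all of $W_+$ at once. By convexity of the squared norm,

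$$A_s\ge A_{s-1}-O(r\delta_s),\qquad B_s\ge B_{s-1}-O(r\delta_s). \tag{8}$$

Put $X_s=A_s$ if $\sigma_s=1$, and $X_s=B_s$ otherwise. Since the signs alternate, (7) and (8) yield

$$X_0\ge\tfrac12-O(\kappa_0+r\varepsilon),\qquad X_s\ge X_{s-1}+\tfrac12-O(\kappa_s+r\delta_s+r\varepsilon).$$

By (6), $A_{r-1}=X_{r-1}\ge r/2-O(r^2\varepsilon)$.

At the last level we use the second line of (5). The same convexity argument shows that the average of $|f|^2$ over level $r$ is at least

$$4A_{r-1}-O(r\delta_r+r\varepsilon)\ge2r-O(r^2\varepsilon).$$

But the nodes of level $r$ satisfy $c^n=1$, so $|f(c)|^2=C+\operatorname{Re}\tilde g(c)$. The same average is therefore at most $C-1+\kappa_r$. Theorem 2 is proved.

We next construct spaces that attain this bound.

**THEOREM 3 (upper bound).** Let $r\ge1$ and $J\ge128r$ be integers. Let $k_1\le\dots\le k_r$ be positive multiples of $J$ with $(2J+4)k_r\le n$, and put $S=k_1^2+\sum_{s=2}^rk_s^2/k_{s-1}$. Then there are spaces $W'$ and $W''$ such that

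$$\dim W'=O\big(J^4(S+n^2/k_r)\big),\qquad C(W')\le2r+1+O(r^2/J), \tag{9}$$

$$\dim W''\le2n+1+O(J^4S),\qquad C(W'')\le2r+O\big(r^2/J+\ln(n/k_r)\big). \tag{10}$$

**Proof.** We shall cut $T$ into $r+1$ parts according to the distance of their frequencies from $\pm n$. Lemma 3 makes the cuts. Lemma 4 shows that unused room in the degree can be exchanged for a smaller space of matrices. Lemma 5 is needed only for (10).

**LEMMA 3.** Let $T\in\mathcal T_n$, $\|T\|\le1$, and let $k\ge1$ be an integer with $(2J+2)k<n$. There is a polynomial $g$ of degree at most $(2J+2)k$ with $\|g\|\le1+1/J$ whose coefficients of $1,z,\dots,z^{2k}$ agree with those of $2z^nT$.

**Proof.** Let $a=Jk$, $b=(J+2)k$, and $V=D_aD_b/(2a+1)$, where $D_a=\sum_{|j|\le a}e^{ij\theta}$. The Fourier coefficients of $V$ equal 1 for $|j|\le2k$ and vanish for $|j|>(2J+2)k$. Let $g$ be the convolution of $V$ with $2z^nT$. Only the bound on $\|g\|$ needs proof.

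For fixed $\theta$, the real trigonometric polynomial $Y(\varphi)=V(\theta-\varphi)T(\varphi)$ has degree less than $2n$. Its coefficient of $e^{-in\varphi}$ is $g(e^{i\theta})/2$. Hence, for every $\varphi$,

$$\operatorname{Re}\big(e^{-in\varphi}g(e^{i\theta})\big)=\frac1{2n}\sum_{j=0}^{2n-1}(-1)^j\,Y(\varphi+\pi j/n).$$

The averages of $D_a^2$ and $D_b^2$ over $2n$ equally spaced points are $2a+1$ and $2b+1$. By the Cauchy inequality the right side is at most $\sqrt{(2b+1)/(2a+1)}\le1+1/J$. The lemma is proved.

**LEMMA 4.** Let $1\le h\le k$ and $0\le\ell\le n-2k$ be integers. There is a space $W$ of dimension at most $2k(\ell/h+4)^2$ with the following property. For every polynomial $q$ with exponents in $\Lambda=\{0,\dots,\ell\}\cup\{n-2k\}$, some $G\in W_+$ satisfies

$$\big\|\mu(G)-|q|^2\big\|\le4(h/k)\|q\|^2.$$

**Proof.** Put $\phi_a(z)=(1+z+\dots+z^{a-1})/a$, and let $\Phi_a=|\phi_a|^2$ on the circle. The Fourier coefficients of $\Phi_a$ are $(1-|j|/a)/a$ for $|j|<a$. In particular $\sum_{\omega^h=1}\Phi_h(\omega z)=1$. For each $\zeta$ with $\zeta^{2k}=1$ define

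$$q_\zeta(z)=\sum_{\omega^h=1}q(\omega z)\,\Phi_h(\omega z/\zeta),\qquad p_\zeta(z)=\phi_k(z/\zeta)\,q_\zeta(z).$$

The exponents of $q_\zeta$ are multiples of $h$ at distance less than $h$ from $\Lambda$. They are non-negative, and there are at most $\ell/h+4$ of them. So $p_\zeta$ is a polynomial of degree at most $n$, lying in a space of dimension at most $\ell/h+4$ that does not depend on $q$. The matrices $G=\frac12\sum_\zeta[p_\zeta]$ therefore lie in a space of the required dimension.

The value $q_\zeta(z)$ is a convex combination of values of $q$, in which $q(z)$ has weight $\Phi_h(z/\zeta)$. Hence

$$\big||q_\zeta(z)|^2-|q(z)|^2\big|\le4\|q\|^2\big(1-\Phi_h(z/\zeta)\big).$$

Averaging over the points $\zeta$ gives the exact mean of any trigonometric polynomial of degree less than $2k$. Thus $\frac12\sum_\zeta\Phi_k(z/\zeta)=1$, and

$$\frac12\sum_\zeta\Phi_k(z/\zeta)\big(1-\Phi_h(z/\zeta)\big)=\sum_{|j|<h}\frac1h\Big(1-\frac{|j|}h\Big)\frac{|j|}k\le\frac hk.$$

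Since $\mu(G)=\frac12\sum_\zeta\Phi_k(z/\zeta)|q_\zeta|^2$, the lemma follows.

**LEMMA 5.** Let $1\le k\le n/2$ be an integer. There are a space $W$ of dimension at most $2n+1$ and a number $\beta=O(\ln(n/k))$ such that $\beta+T\in\Sigma(W)$ for all $T\in\mathcal T_{n-k}$ with $\|T\|\le3$.

**Proof.** Put $N=n+1$. For $1\le w\le N$, let $V_w\in\mathcal T_n$ have Fourier coefficients $\min(1,(N-|j|)/w)$. Comparing coefficients gives

$$V_w-V_{2w}=w\Phi_w\cos(N-w)\theta\quad(2w\le N),\qquad V_w=\frac{N^2\Phi_N-(N-w)^2\Phi_{N-w}}w,$$

where the last term is absent for $w=N$. The first expression is the difference of the non-negative polynomials $\frac12w\Phi_w\,(1\pm\cos(N-w)\theta)\in\mathcal T_n$, whose means add up to 1. Starting from $w=k$, double $w$ until $w>N/2$, and then use the second expression. This gives $V_k=|a|^2-|b|^2$ with polynomials $a,b$ of degree at most $n$, where the mean $\beta_0$ of $|a|^2+|b|^2$ is at most $\log_2(N/k)+3$.

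Convolution with $V_k$ leaves $T$ unchanged. Therefore the non-negative definite matrix

$$G=\frac1{2\pi}\int_0^{2\pi}\Big((3+T(\varphi))\,[a(e^{-i\varphi}z)]+(3-T(\varphi))\,[b(e^{-i\varphi}z)]\Big)\,d\varphi$$

satisfies $\mu(G)=3\beta_0+T$. It depends affinely on $T$, so all these matrices lie in a space of dimension at most $2(n-k)+2$. The lemma is proved.

We return to the theorem. Let $\|T\|\le1$. Let $g_s$ be given by Lemma 3 for $k=k_s$, and put $g_0=0$ and $\ell_s=(2J+2)k_s$. Then

$$T=\sum_{s=1}^rT_s+T_*,\qquad T_s=\operatorname{Re}\big(z^{-n}(g_s-g_{s-1})\big),\qquad T_*=T-\operatorname{Re}(z^{-n}g_r).$$

Here $T_*\in\mathcal T_{n-2k_r}$ and $\|T_*\|\le2+1/J$.

Suppose that a polynomial $g$ of degree at most $\ell\le n-2k$ is divisible by $z^{2k}$, $k\ge0$, and that $\|g\|\le\beta$. On the circle,

$$\beta+\operatorname{Re}(z^{-n}g)=\frac{|z^{-2k}g+\beta z^{n-2k}|^2}{2\beta}+\frac{\beta^2-|g|^2}{2\beta}. \tag{11}$$

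By the Fejér–Riesz theorem, the right side is $|q_1|^2+|q_2|^2$, where $q_1,q_2$ have exponents in $\{0,\dots,\ell\}\cup\{n-2k\}$ and $\|q_i\|^2\le2\beta$. Put $\beta_1=1+1/J$. We treat the parts of $T$ as follows.

* For $s=1$, use (11) with $k=0$ and $\beta=\beta_1$. This represents $\beta_1+T_1$ exactly, in a space of dimension at most $(\ell_1+2)^2$.
* For $2\le s\le r$, use (11) with $k=k_{s-1}$, $\ell=\ell_s$, $\beta=2\beta_1$, and then Lemma 4 with $h=k/J$. This represents $2\beta_1+T_s$ to within $64/J$, in a space of dimension $O(J^4k_s^2/k_{s-1})$.
* Write $2\beta_1+T_*=|q|^2$ with $\deg q\le n-2k_r$, and use Lemma 4 with $k=k_r$, $\ell=n-2k_r$, $h=k/J$. The discrepancy is again at most $64/J$, and the dimension is $O(J^2n^2/k_r)$.

None of these spaces depends on $T$. Let $W'$ be their sum, and put $C_0=(2r+1)\beta_1$ and $\eta=64r/J\le1/2$. For every $T$ with $\|T\|\le1$ we have found $G\in W'_+$ such that

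$$C_0+T=\mu(G)+T^{(1)},\qquad T^{(1)}\in\mathcal T_n,\quad\|T^{(1)}\|\le\eta.$$

Apply the same to $T^{(1)}/\eta$, and continue. Since $\Sigma(W')$ is closed, summation gives $C_0/(1-\eta)+T\in\Sigma(W')$. This proves (9).

To obtain $W''$, treat $T_*$ by Lemma 5 with $k=k_r$ instead. Then $C_0=(2r-1)\beta_1+O(\ln(n/k_r))$, and the same argument gives (10). Theorem 3 is proved.

The main result follows by comparing the two bounds. Put

$$\alpha_r=\frac{2^r}{2^r-1},\qquad\text{so that}\quad\alpha_1=2,\ \ \alpha_2=\tfrac43,\ \ \alpha_3=\tfrac87,\ \dots$$

**THEOREM 4.** (a) Fix an integer $r\ge1$, and let $m=m(n)$, $n\to\infty$. If $m\ll n^{\alpha_r}$, then $\liminf\Delta(n,m)\ge r$. If $m\gg n^{\alpha_{r+1}}$, then $\limsup\Delta(n,m)\le r$. If both conditions hold, then $\Delta(n,m)\to r$.

(b) Let $n-1\le m\le n(n-1)/2$ and

$$L=\log_2\frac{\ln n}{\ln(2+m/n)}.$$

If $L$ exceeds a certain absolute constant, then $\Delta(n,m)=L+O(\ln L)$. In particular, $\Delta(n,n-1)=\log_2\ln n+O(\ln\ln\ln n)$ as $n\to\infty$.

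**Proof.** We pass between $\Delta$ and $C(W)$ by Theorem 1. For the lower bounds we take $d=2n+1+m$ in Theorem 2. For the upper bounds we take

$$k_s=J\big\lceil\xi^{\,1-2^{-s}}\big\rceil$$

in Theorem 3, with a parameter $\xi\ge1$. Then $S\le4rJ^2\xi$.

(a) If $m\ll n^{\alpha_r}$, then $d^{1-2^{-r}}\ll n$. So (2) holds for each fixed $\varepsilon$ and all large $n$. Letting $\varepsilon\to0$ gives the first assertion.

For the second, fix $J$ and take $\xi=n^{\alpha_{r+1}}$. Then $k_r\ll n$, and $n^2/k_r\le\xi$ because $n^2=\xi^{2-2^{-r}}$. By (9), $\dim W'=O(rJ^6\xi)$, which is less than $m$ for large $n$. Thus $\limsup\Delta(n,m)\le r+O(r^2/J)$, and we let $J\to\infty$.

(b) Put $Q=2+m/n$, so that $n=Q^{2^L}$ and $d\le nQ^2$. For the lower bound take $r=\lfloor L-2\log_2L\rfloor$ and $\varepsilon=L^{-2}$. For large $L$,

$$d^{\,1-2^{-r}}\le nQ^2n^{-2^{-r}}\le nQ^{2-L^2}\le nL^{-18L}\le\varepsilon^{9r}n.$$

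Theorem 2 gives $\Delta(n,m)\ge r-O(1)$.

For the upper bound take $r=\lceil L\rceil+1$, $J=128r^2$ and $\xi=(n/r^{14})^{\alpha_r}$. For large $L$ we have $\xi\ge1$, $(2J+4)k_r\le n$ and $n/k_r\le r^{14}$. Since $2^r-1\ge2^L$,

$$\xi\le nQ/r^{14}\le4m/r^{14}.$$

Hence $J^4S=O(r^{13}\xi)=O(m/r)$, and $\dim W''\le2n+1+m$ for large $L$. By (10), $\Delta(n,m)\le r+O(\ln r)$. Theorem 4 is proved.

Three remarks complete the discussion.

1. The lower bounds also apply to the unconstrained problem of [1], with the normalization $x_0=1$. Take any $m$ constraints from $I$ and any linear rule for writing $P$ as a quadratic form in which the constant 1 is written as $x_0^2$. Let $0<\tau<\Delta(n,m)$. Then there is a polynomial with
$$\tau(1+t^2)^n\le P(t)\le(\tau+1)(1+t^2)^n\quad\text{for all real }t$$
whose dual estimate is negative. Indeed, the corresponding space has $C(W)>2\tau+1$, so $2\tau+1+T\notin\Sigma(W)$ for some $T$ with $\|T\|\le1$. Take $P=\frac12(1+t^2)^n(2\tau+1+T)$. Since $\Sigma(W)$ is closed and contains the image of $x_0^2$, a non-negative dual estimate would contradict the choice of $T$.

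2. The lower bounds hold for arbitrary linear combinations of the equalities (1), and hence for every subset of them. The upper bounds use linear combinations and a specially chosen rule $K_T$. We do not claim that they are attained by subsets of (1). The definition of a system also does not require the quadratic problem to be equivalent to the original one. Equivalence is ensured by adding the $2n-3$ equalities $x_0x_{k+1}=x_1x_k$, $1\le k<n$, and $x_k^2=x_{k-1}x_{k+1}$, $2\le k<n$, whose real solutions are the multiples of the vectors $x(\theta)$. So for $m\ge3n$, Theorem 4 remains true when only equivalent formulations are admitted.

3. The exponents $\alpha_r$ and the double logarithm are familiar from another problem, that of finding the largest of $n$ numbers in few rounds of parallel comparisons [8, 9]. They arise there from the same recursion $k_s^2/k_{s-1}\approx m$, although our proofs use no reduction between the two problems. Theorem 4 does not determine the limiting error when $m$ is of exactly the order $n^{\alpha_r}$. In particular, it leaves open whether a fixed fraction, less than one, of the $n(n-1)/2$ constraints can give an error tending to zero.

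**LITERATURE CITED**

1. N. Z. Shor, "An approach to obtaining global extremums in polynomial mathematical programming problems," Kibernetika, No. 5, 102–106 (1987).
2. N. Z. Shor, "Dual estimates in multiextremal problems," J. Global Optim., 2, 411–418 (1992).
3. Yu. Nesterov, "Squared functional systems and optimization problems," in: High Performance Optimization, Kluwer, Dordrecht (2000), pp. 405–440.
4. E. Moreno and V. Chandrasekaran, "Spectral methods for polynomial optimization," arXiv:2507.16272 (2025).
5. F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," arXiv:2211.04889 (2022).
6. A. A. Ahmadi and A. Majumdar, "DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization," SIAM J. Appl. Algebra Geom., 3, 193–230 (2019).
7. A. Zygmund, Trigonometric Series, 2nd ed., Cambridge Univ. Press, Cambridge (1959).
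8. L. G. Valiant, "Parallelism in comparison problems," SIAM J. Comput., 4, 348–355 (1975).
9. R. Häggkvist and P. Hell, "Graphs and parallel comparison algorithms," Congr. Numer., 29, 497–509 (1980).
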